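# Encore: The Exact Synchronization Cost of Tensor-Parallel Inference in Wide Gaussian Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor parallelism halts all GPUs at an all-reduce after each of the $N$ blocks of a transformer. Quantization shortens the messages but leaves the $N$ barriers in place. We determine how many barriers a forward pass needs in a pre-normalization transformer with independent Gaussian weights, when the head dimension and the numbers of tokens and GPUs are fixed.

In the limit of infinite width $d$, we compute the least output error attainable with $r$ barriers, for every $N$ and $r$, over all protocols that exchange $o(d^2)$ bits. A protocol we call Encore attains it. For one token and periodic unit-gain blocks of mean sensitivity above one, this error has a sharp threshold at $c\ln N$ barriers, where $c$ is the explicit speed of a branching random walk. Transformers with gated MLPs satisfy the sensitivity condition. For them the error vanishes above the threshold, and below it no protocol asymptotically beats the output zero.

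At any width much larger than $\log N$, and for periodic architectures containing an MLP, $O(\log N)$ all-reduces give vanishing relative error with $1+o(1)$ times the usual block evaluations and $o(1)$ times the usual traffic. Some hypothesis on the weights is necessary, since other pre-normalization networks need $\Omega(\sqrt N)$ barriers.

**Keywords:** Tensor parallelism, round complexity, error feedback, optimal transport, branching random walks.

## 1 Introduction

Under tensor parallelism, each GPU stores a shard of every attention and MLP block, and an all-reduce adds the shard outputs before the next block starts [1]. This has two costs. One is the number of bits sent. The other is the number of times all GPUs must wait for one another. The second cost is prominent in small-batch inference, where messages are already short [2].

Xie, Xie, Lin and Toh [3] address the first cost. Their Echo collective sends 4-bit values, and it uses the fact that every all-reduce writes into one residual stream, so that a later call can repair an earlier rounding error. They take the barrier after each block as given. Yet a contribution that has not been sent at all is also an error in the residual stream, and its sender knows that error exactly. This raises the question of how far such repairs can be postponed, and so of how many barriers the computation really requires.

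We answer this question for Gaussian weights. The difficult part is the lower bound. A GPU may compute without limit and send any function of its weights, including far more information than all the activations contain. We show that in the wide limit this freedom gains nothing while the messages remain small compared with a weight matrix.

The paper makes four contributions. The head dimension and the numbers of tokens and GPUs are fixed throughout.

1. **The exact trade-off.** For Gaussian weights and width $d\to\infty$, an explicit recursion gives the least error of any protocol with $r$ barriers and $o(d^2)$ bits (Theorem 1). The network is not linearized, and no noise model is imposed on the messages.
2. **A sharp threshold.** For one token and periodic unit-gain blocks of mean sensitivity $\chi>1$, this limiting error drops to zero at $(c+o(1))\ln N$ barriers (Theorem 2). For attention alternating with ReLU-gated MLPs on eight GPUs, $c\approx2.61$.
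3. **An efficient protocol at finite width.** For periodic Gaussian transformers of width $\gg\log N$, logarithmically many barriers suffice, with a vanishing fraction of extra block evaluations (Theorem 3).
4. **A limit for general weights.** Lipschitz blocks and steady growth of the hidden state do not suffice. They allow networks that need $\Omega(\sqrt N)$ barriers unless $\Omega(d^2/\sqrt N)$ bits are sent (Proposition 1).

## 2 Related Work

Three lines of work are relevant. To our knowledge, none gives a lower bound on the barriers of a transformer forward pass that holds for arbitrary protocols.

The first reduces tensor-parallel communication. Echo [3] proves a depth-independent bound on the first-order output error under a noise model and a stability assumption, and keeps all $N$ barriers. Ladder Residual feeds blocks stale inputs so that communication overlaps computation [4]. Sync-Point Drop omits selected all-reduces [5], and Parallel Track transformers are trained to synchronize once every few layers [6]. At a fixed configuration these methods use $\Theta(N)$ barriers, and their accuracy is established by experiment.

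The second evaluates sequential computations by fixed-point iteration. Our plain sweep is waveform relaxation [7] applied to the shards, and its mean-square analysis follows the usual Picard argument for stochastic differential equations. Jacobi and Newton iterations have been applied across network layers [8, 9]. Gonzalez et al. [10] obtain logarithmically many Gauss–Newton steps for dynamics with a negative Lyapunov exponent. A full Newton step combines $d\times d$ Jacobians, which is the amount of communication our model excludes. The regime $\chi>1$ is also one in which perturbations grow.

The third supplies our tools. Round lower bounds are classically proved through pointer chasing [11], and our induction has the same outline. Here the pointers are real vectors that are only partly known, and we track them with Talagrand's transport inequality [12]. Kernel recursions for wide networks, and polynomial growth of perturbations in residual networks, are well known [13, 14]. Liang and Tran-Bach [15] interpret compositional kernels as branching processes. We color such a process by GPU and show that its color changes count barriers.

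## 3 Problem Formulation

### 3.1 The sharded network

There are $P\ge2$ GPUs, $T$ tokens and sites $k=0,\dots,N-1$. For matrices $x,y$ with $p$ rows and $T$ columns, put
$$[x,y]=x^\top y/p,\qquad \|x\|^2=\operatorname{tr}[x,x]/T.$$
Thus $\|x\|^2$ is the mean-square entry. RMS normalization $z\mapsto\bar z$ scales each column to mean square one, and sends a zero column to the all-ones vector. The input $z_0\in\mathbb R^{d\times T}$ is public and deterministic, and $[z_0,z_0]=\Gamma_0$ is a fixed matrix with unit diagonal. The network is
$$z_{k+1}=z_k+\sum_{i=1}^P x_{k,i},\qquad x_{k,i}=F_{k,i}(z_k),\qquad F_{k,i}(z)=P^{-1/2}\,V_{k,i}\,\phi_k(U_{k,i}\bar z).\tag{1}$$

A shard consists of $m$ copies of a *unit* $\phi_k:\mathbb R^{s\times T}\to\mathbb R^{s'\times T}$, applied to consecutive groups of $s$ rows. The sizes $s,s'$ may depend on $k$ but not on $d$. Units are locally Lipschitz with polynomially bounded gradient. The matrices $U_{k,i}\in\mathbb R^{ms\times d}$ and $V_{k,i}\in\mathbb R^{d\times ms'}$ have entries $\mathcal N(0,1/d)$ and $\mathcal N(0,1/(ms'))$ respectively, all independent.

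A softmax attention head of dimension $s'$, with or without a causal mask, is a unit with $s=3s'$. A gated neuron $\sigma(g_1)g_2$ is a unit with $s=2$ and $s'=1$. A unit is *tokenwise* if it applies one function to each column separately, as an MLP neuron does.

### 3.2 Barriers and protocols

Initially GPU $i$ knows only the input and its own weights $W_i=(U_{k,i},V_{k,i})_k$. At barrier $t$, all GPUs simultaneously broadcast bit strings of prescribed lengths. The message $M_{t,i}$ is any measurable function of $W_i$ and the transcript $\Pi_{t-1}$ of the earlier barriers. After $r$ barriers, the common output $\hat z$ is a function of $\Pi_r$. Randomness independent of the weights is allowed, and local computation is free. The relative error is
$$\operatorname{err}(\hat z)=\|\hat z-z_N\|^2/\|z_N\|^2.$$

One barrier can implement an all-reduce. The usual forward pass has $N$ barriers and, at fixed precision, sends $O(NPTd)$ bits. We allow any total of $o(d^2)$ bits. With order $d^2$ bits the GPUs could exchange quantized copies of the weights themselves.

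## 4 Deferred All-Reduce

### 4.1 Sweeps

Encore divides the sites into segments. At the start of a segment $[a,b)$, all GPUs share a state $\hat z_a$, with $\hat z_0=z_0$. In *sweep* $t$, GPU $i$ runs through the whole segment without communicating. It uses its own fresh contributions and those the other GPUs produced in the previous sweep:
$$y^t_{k,i}=\hat z_a+\sum_{a\le j<k}\Big(x^t_{j,i}+\sum_{i'\ne i}x^{t-1}_{j,i'}\Big).\tag{2}$$
One all-reduce of the stacked tensors $(x^t_{k,i})_{a\le k<b}$ ends the sweep. After the last sweep only their sum over the segment is needed, and adding it to $\hat z_a$ gives $\hat z_b$.

In the *plain* version, $x^t_{k,i}=F_{k,i}(y^t_{k,i})$. Its first sweep uses $y^1_{k,i}=\hat z_a$, and later sweeps use (2).

### 4.2 Smoothed units

The plain version treats $y^t_{k,i}$ as if it were the true state. It is better to average over the missing part.

Let $0\preceq A\preceq\Gamma$ be $T\times T$ matrices and put $\Delta=\operatorname{diag}(\Gamma)^{-1/2}$. Let $g,g'\in\mathbb R^{s\times T}$ be independent, with independent rows of laws $\mathcal N(0,A)$ and $\mathcal N(0,\Gamma-A)$ respectively. Define
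$$\phi_k^{\Gamma,A}(v)=\mathbb E\,\phi_k\big((v+g')\Delta\big),\qquad K_k(\Gamma,A)=\mathbb E\big[\phi_k^{\Gamma,A}(g),\phi_k^{\Gamma,A}(g)\big].$$
Starting from $A^0_k=A^t_0=\Gamma_0$, set, for $t\ge1$,
$$\Gamma_{k+1}=\Gamma_k+K_k(\Gamma_k,\Gamma_k),\qquad Y^t_k=\frac{A^t_k+(P-1)A^{t-1}_k}{P},\qquad A^t_{k+1}=A^t_k+K_k(\Gamma_k,Y^t_k).\tag{3}$$
Jensen's inequality gives $K_k(\Gamma,A)\preceq K_k(\Gamma,\Gamma)$. Hence $A^t_k\preceq\Gamma_k$, and the recursion is well defined.

The *smoothed* version uses the single segment $[0,N)$, starts from $x^0_{k,i}=0$, and applies (2) for all $t\ge1$ with
$$x^t_{k,i}=\operatorname{round}\Big(P^{-1/2}\,V_{k,i}\,\phi_k^{\Gamma_k,Y^t_k}(U_{k,i}\,y^t_{k,i})\Big).\tag{4}$$
Rounding sends each entry to the nearest point of $d^{-1}\mathbb Z\cap[-d,d]$. After $r$ sweeps the output is $z^r_N=z_0+\sum_{k,i}x^r_{k,i}$.

## 5 Theoretical Guarantees

### 5.1 The exact trade-off

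In (3), $\Gamma_k$ is the limiting Gram matrix of the hidden state, and $A^t_k$ is the part of it that is public after $t$ barriers. The missing fraction at the output is
$$D_r(N)=1-\operatorname{tr}A^r_N/\operatorname{tr}\Gamma_N.$$

**Theorem 1 (optimal error).** *Fix $N,r,P,T$ and the units in (1), and let $d\to\infty$ with $m\asymp d$.*

*(i) Smoothed Encore uses $r$ barriers and $O(d\log d)$ bits, and its relative error converges to $D_r(N)$ in probability.*

*(ii) For every sequence of protocols with $r$ barriers and $o(d^2)$ bits, and every $\varepsilon>0$,*
$$\Pr\big[\operatorname{err}(\hat z)\le D_r(N)-\varepsilon\big]\to0.$$

Every budget from order $d\log d$ up to $o(d^2)$ bits therefore has the same optimal error. The reason is that $o(d^2)$ bits can describe a weight matrix on only $o(d)$ directions. The sender must choose them before it learns the missing part of its input, and that part has almost no energy in any such subspace. The proof shows that this property passes through every nonlinear block and every barrier.

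### 5.2 The logarithmic threshold

**Assumption 1 (one token, unit gain).** *We have $T=1$, the units are periodic in $k$, and $\mathbb E\|\phi_k(g)\|^2=1$ for a standard Gaussian $g$.*

For standard Gaussian vectors $g,g_\rho$ with correlation $\rho$, put $\kappa_k(\rho)=\mathbb E[\phi_k(g),\phi_k(g_\rho)]$. By the Hermite expansion, $\kappa_k$ is a probability generating function with mean
$$\chi_k=\kappa_k'(1)=\mathbb E|\nabla\phi_k(g)|_F^2/s'.$$
Let $\kappa$ be the average of the $\kappa_k$ over a period. We call $\chi=\kappa'(1)$ the *mean sensitivity*, and write $q$ for the smallest fixed point of $\kappa$ in $[0,1]$.

**Theorem 2 (threshold).** *Under Assumption 1, suppose $\chi>1$, so that $q<1$. Define*
$$c=\min_{\theta>1}\ \frac{\chi\,\big(1+(P-1)\theta\big)/P-1}{\ln\theta}.\tag{5}$$
*Then*
$$\lim_{N\to\infty}D_{\lfloor\alpha\ln N\rfloor}(N)=\begin{cases}1-q,&0<\alpha<c,\\ 0,&\alpha>c.\end{cases}$$
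*If instead $\chi\le1$ and $\kappa(0)>0$, then $\lim_{r\to\infty}\limsup_{N\to\infty}D_r(N)=0$.*

On one token, attention returns its value vector, so $\kappa_k(\rho)=\rho$. A unit-gain gated neuron with nonconstant $\sigma$ has $\kappa_k(0)=0$ and $\chi_k=1+\mathbb E\sigma'(g_1)^2>1$. A gated transformer therefore has $\chi>1$ and $q=0$. Below the threshold its optimal error tends to one, which is the error of outputting zero.

With ReLU gates $\chi_k=2$, so alternating attention and MLP blocks gives $\chi=3/2$ and the following constants.

| $P$ | 2 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|
| $c$ | 1.77 | 2.34 | 2.61 | 2.88 |

The saving is already large at ordinary depths. For this network with $N=160$ and $P=8$, bound (9) of the appendix with $\theta=5$ gives $D_r\le1.2\cdot10^9\cdot5^{-r}$. In the wide limit, 16 barriers thus give error below $10^{-2}$, and 20 give error below $2\cdot10^{-5}$.

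### 5.3 Finite width and total work

Smoothed Encore evaluates every shard $r$ times. The repetition can be confined to a short initial part of the network, where each block changes the state by the largest relative amount.

**Theorem 3 (efficient protocol).** *Fix $P$, $T$ and a periodic sequence of units in (1) that includes a nonzero tokenwise unit. Let $N\to\infty$ with $\min(d,m)/\ln N\to\infty$. In exact arithmetic, plain Encore has a schedule such that:*

- *it performs $O(\ln N)$ all-reduces;*
- *each GPU makes $(1+o(1))N$ shard evaluations and contributes $o(N)$ tensors of size $d\times T$ in total;*
- *$\operatorname{err}(\hat z)\to0$ in probability.*

*Under Assumption 1 with $\chi>1$, $\alpha\ln N$ all-reduces suffice for every $\alpha>c$.*

With causal attention, the first token evolves as a one-token network. If that network satisfies Assumption 1 with $\chi>1$, it carries a constant share of $\operatorname{tr}\Gamma_N$, so $D_r(N)$ stays bounded away from zero below its threshold. For wide causal gated transformers with unit gain, the order $\log N$ is therefore optimal at every fixed $T$.

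### 5.4 The role of the weights

The analysis in [3] assumes that each site adds a bounded, nonvanishing amount of energy to the hidden state. That property does not give a logarithmic bound, even for linear blocks of bounded norm.

**Proposition 1 (sharpness).** *Let $P=2$ and $T=1$. There is an absolute constant $c_0>0$ such that the following holds for all large $N$ and all even $d\ge6$. There is a distribution on networks with shards $F_{k,i}(z)=L_{k,i}\bar z$, where*
$$|L_{k,i}|_{\rm op}\le1,\qquad \tfrac1{16}\le\|z_{k+1}\|^2-\|z_k\|^2\le1,$$
*on which every protocol with at most $c_0\sqrt N$ barriers and $c_0d^2/\sqrt N$ bits has $\mathbb E\operatorname{err}(\hat z)\ge1/2$.*

In this construction, consecutive blocks turn the state in the same direction. Independent centered weights prevent such coherent motion.

## 6 Conclusion

In a wide Gaussian transformer, the value of each barrier can be computed exactly, and repeated sweeps with smoothed units are optimal among all protocols with $o(d^2)$ bits. For causal gated architectures with unit gain and a fixed number of tokens, the number of barriers needed for vanishing error is of order $\log N$.

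The Gaussian lower bound takes the width to infinity before the depth, and it assumes that GPUs have no advance knowledge of one another's weights. The constant $c$ is proved sharp for one token only. We report no experiments, and we make no claim about trained checkpoints or the backward pass. Whether trained models are closer to Theorem 3 or to Proposition 1 can be tested by running the plain sweeps, which need no retraining.

## Appendix A. Complete Proofs

The proofs follow the order of Section 5.

### A.1 Notation and the limit of the sweeps

We write $W_{<k,i}$ for the weights of GPU $i$ before site $k$, and $W_{-i}$ for all weights of the other GPUs. The symbols $|\cdot|_F$ and $|\cdot|_{\rm op}$ denote the usual unnormalized matrix norms.

In A.1 and A.2, limits are in probability as $d\to\infty$. *Tight* means bounded in probability, and $o_p(1)$ denotes a matrix whose norm $\|\cdot\|$ tends to zero. Since $m\asymp d$, all weight matrices have tight operator norms. Rounding changes a matrix of tight norm by $o_p(1)$.

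**Lemma 1 (Gram matrices).** *For smoothed Encore, $[z_k,z_k]\to\Gamma_k$. For $y=y^t_{k,i}$, both $[y,y]$ and $[y,z_k]$ tend to $Y^t_k$. Both $[z^t_N,z^t_N]$ and $[z^t_N,z_N]$ tend to $A^t_N$.*

*Proof.* We show by induction on $k$, for all $t\ge1$, that
$$P[x_{k,i},x_{k,i}]\to K_k(\Gamma_k,\Gamma_k),\qquad P[x^t_{k,i},x_{k,i}],\ P[x^t_{k,i},x^t_{k,i}]\to K_k(\Gamma_k,Y^t_k),$$
and that brackets between contributions of different shards, or between a contribution and $z_0$, vanish. Summing these limits gives the lemma.

The states $z_k$ and $y$ depend only on sites before $k$, and the induction hypothesis gives their brackets. Condition on those sites. The $m$ row groups of $(U_{k,i}\bar z_k,U_{k,i}y)$ are independent Gaussians. Their covariance tends to that of $((g+g')\Delta,g)$ in Section 4.2, with $(\Gamma,A)=(\Gamma_k,Y^t_k)$. Polynomial growth and Chebyshev's inequality give the stated limits for the brackets of the unit outputs. The mixed limit is computed by conditioning on $g$.

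Multiplication by the independent Gaussian matrix $V_{k,i}$ preserves these limits. It also makes the result asymptotically orthogonal to every matrix of tight norm that does not depend on $V_{k,i}$. This completes the induction. ∎

Lemma 1 gives $[z_N-z^r_N,z_N-z^r_N]\to\Gamma_N-A^r_N$, which proves **Theorem 1(i)**.

### A.2 The lower bound for all protocols

By averaging, we may fix the randomness of the protocol. We also append the tensors $(x^t_{k,i})_k$ of smoothed Encore to each message $M_{t,i}$. This adds $O(d\log d)$ bits, and it makes $y^{t+1}_{k,i}$ a function of $(\Pi_t,W_{<k,i})$. The set of weights that produce a given transcript is a product set. Hence $W_1,\dots,W_P$ are independent given $\Pi_t$.

Let $e$ be a sequence of random matrices with $\Theta(d)$ rows and $T$ columns. Call $e$ *hidden from* a sequence of σ-fields $\mathcal G$ if $\|e\|$ is tight and $\|Qe\|\to0$ for all $\mathcal G$-measurable orthogonal projections $Q$ whose rank has a deterministic bound $o(d)$.

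**Lemma 2 (closure).**

*(a) Being hidden is preserved by finite sums, by $o_p(1)$ perturbations and by shrinking $\mathcal G$. Also, $e$ is hidden if for each $\varepsilon>0$ some hidden $e'$ satisfies $\limsup\Pr[\|e-e'\|>\varepsilon]\le\varepsilon$.*

*(b) Being hidden is preserved by adjoining to $\mathcal G$ a variable $\omega$ independent of $(\mathcal G,e)$.*

*(c) Let $e$ be hidden from $\mathcal G$. Let $R$ be $\mathcal G$-measurable, with $\Theta(d)$ rows and tight operator norm. Then $Re$ is hidden. If also $\mathbb E|R|_F^2=o(d)$, then $Re=o_p(1)$.*

*Proof.* Part (a) follows from the definition and the triangle inequality. For (b), fix for each $d$ a value of $\omega$ at which the conditional expectation of $\min(1,\|Qe\|)$ is at least its average.

For (c), note that $QRe=QRQ'e$, where $Q'$ projects onto the row space of $QR$. For the last claim, choose $p_d=o(d)$ with $\mathbb E|R|_F^2/p_d\to0$. Let $Q$ project onto the top $p_d$ right singular vectors of $R$. Then
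$$\|Re\|\le C\big(|R|_{\rm op}\|Qe\|+p_d^{-1/2}|R|_F\|e\|\big)\to0.\qquad∎$$

Given $\Pi_t$, let $W'_{-i}$ be a copy of $W_{-i}$ drawn independently of all the weights.

**Lemma 3 (Gaussian replacement).** *Let $X$ be a weight matrix of GPU $i$, and let $Z$ be a collection of its other matrices. Let $M$ be a function of $(\Pi_t,W_i)$ with $o(d^2)$ bits, and put $\mathcal C=\sigma(\Pi_t,M,Z)$. Using an independent random seed $\omega$, one can write $X=G+R$ so that:*

- *$G$ and $R$ are functions of $(\Pi_t,W_i,\omega)$;*
- *$G$ has the law of $X$ and is independent of $(\mathcal C,W_{-i},W'_{-i})$;*
- *$Re=o_p(1)$ whenever $e$ is a function of the weights that is hidden from $\sigma(\Pi_t,W_i)$.*

*Proof.* Let $\gamma$ be the law of $X$, and let $v\asymp1/d$ be its entry variance. Talagrand's inequality [12] states that any law $\mu$ can be coupled with $\gamma$ at mean squared Euclidean distance at most $2v\,\mathrm{KL}(\mu\|\gamma)$. Apply it to the conditional law of $X$ given $\mathcal C$, and choose the optimal couplings measurably [16, Corollary 5.22]. This gives a matrix $G$ of law $\gamma$, independent of $\mathcal C$, with
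$$\mathbb E|X-G|_F^2\le2v\,I(X;\mathcal C)=2v\,I(X;\Pi_t,M\mid Z)=o(d).$$

Given $\Pi_t$, the pair $(W_i,\omega)$ is independent of $(W_{-i},W'_{-i})$. Further conditioning on the latter pair therefore leaves the law of $G$ given $\mathcal C$ unchanged. Finally, $|R|_{\rm op}\le|X|_{\rm op}+|G|_{\rm op}$ is tight, so Lemma 2(b,c) gives the third claim. ∎

For the next two lemmas, fix $t\ge0$, $k$ and $i$. Write
$$\mathcal G=\sigma(\Pi_t,W_i),\qquad y=y^{t+1}_{k,i},\qquad e=z_k-y,\qquad h=\phi(U\bar z_k)-\phi^{\Gamma,Y}(Uy),$$
where $\phi=\phi_k$, $U=U_{k,i}$, $\Gamma=\Gamma_k$ and $Y=Y^{t+1}_k$.

**Lemma 4 (passage through the units).** *If $e$ is hidden from $\mathcal G$, then so is $h$.*

*Proof.* **Step 1: truncation.** Let $\psi$ be $\phi$ composed with the projection onto a large ball. Define $h_\psi$ like $h$, with $\psi$ in place of $\phi$ and with the same $y$ and $z_k$. As in Lemma 1, $\|h-h_\psi\|^2$ tends to a conditional variance, which is at most $\mathbb E\|(\phi-\psi)((g+g')\Delta)\|^2$. This vanishes as the radius grows. By Lemma 2(a), we may assume that $\phi$ is bounded and Lipschitz.

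**Step 2: flattening the missing input.** Fix $\mathcal G$-measurable projections $Q$ of rank at most $p_d$, where $1\le p_d=o(d)$. Choose $L_d\to\infty$ with $p_dL_d=o(d)$. By Lemma 1, there is a constant $C_0$ with $\Pr[\|e\|>C_0]\to0$. Put
$$e^\circ=e\,\mathbf 1\{\|e\|\le C_0\},\qquad \Sigma=\mathbb E\big(e^\circ e^{\circ\top}\mid\Pi_t,W_{<k,i}\big).$$
Then $\operatorname{tr}\Sigma\le C_0^2Td$. The spectral projection $Q_0$ of $\Sigma$ onto eigenvalues above $L_d$ therefore has rank $o(d)$. Since $e$ is hidden,
$$f:=(I-Q_0)e^\circ=e+o_p(1).$$
The matrix $f$ is a function of $(\Pi_t,W_{<k,i},W_{-i})$. Let $f'$ be the same function evaluated at $W'_{-i}$. Conditional independence gives
$$\mathbb E\big|[f,f']\big|_F^2=d^{-2}\,\mathbb E\operatorname{tr}\big((I-Q_0)\Sigma^2\big)=O(L_d/d).\tag{6}$$

**Step 3: replacing $U$.** Let $w=\operatorname{round}(Uy)$. Apply Lemma 3 with $X=U$, $M=w$ and $Z=W_{<k,i}$. Then $G$ is independent of $(w,f,f')$, and
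$$U\bar z_k=(w+Gf)\Delta+o_p(1).$$
Define
$$\tilde h=\phi\big((w+Gf)\Delta\big)-\mathbb E_G\,\phi\big((w+Gf)\Delta\big),$$
where $\mathbb E_G$ integrates over $G$ with $w$ and $f$ fixed. Under this integral the rows of $Gf$ have covariance $[f,f]$, which tends to $\Gamma-Y$. Since $\phi$ is Lipschitz and the matrix square root is continuous, the subtracted term equals $\phi^{\Gamma,Y}(Uy)+o_p(1)$. Hence $h=\tilde h+o_p(1)$.

**Step 4: comparing two copies.** Define $\tilde h'$ using $f'$ and the same $G$ and $w$. For jointly Gaussian vectors $\xi,\xi'$ and real Lipschitz functions $u,v$, Gaussian interpolation gives
$$|\operatorname{Cov}(u(\xi),v(\xi'))|\le\operatorname{Lip}(u)\operatorname{Lip}(v)\,|\operatorname{Cov}(\xi,\xi')|_{\rm op}.$$
Given $(w,f,f')$, the bracket $[\tilde h,\tilde h']$ is thus an average of $m$ independent bounded matrices, each with mean $O(|[f,f']|_F)$. By (6),
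$$\mathbb E\big|[\tilde h,\tilde h']\big|_F^2=O(L_d/d+1/m)=O(L_d/d).$$

Now condition on $(\mathcal G,\omega)$ instead. This fixes $G$ and $w$, and it makes $\tilde h$ and $\tilde h'$ independent and identically distributed. The matrix $S=\mathbb E(\tilde h\tilde h^\top\mid\mathcal G,\omega)/(ms')$ therefore satisfies $\mathbb E|S|_F^2=\mathbb E|[\tilde h,\tilde h']|_F^2$. By Cauchy–Schwarz,
$$T\,\mathbb E\|Q\tilde h\|^2=\mathbb E\operatorname{tr}(QS)\le\big(p_d\,\mathbb E|S|_F^2\big)^{1/2}=O\big(\sqrt{p_dL_d/d}\big)\to0.\qquad∎$$

**Lemma 5 (passage through a barrier).** *If $h$ is hidden from $\mathcal G$, then $x_{k,i}-x^{t+1}_{k,i}$ is hidden from $\mathcal G$ and also from $\sigma(\Pi_{t+1},W_{-i})$.*

*Proof.* The difference equals $P^{-1/2}V_{k,i}h+o_p(1)$, so the first claim follows from Lemma 2(c).

For the second, apply Lemma 3 with $X=V_{k,i}$, $M=M_{t+1,i}$ and $Z=(W_{<k,i},U_{k,i})$. Then $V_{k,i}h=Gh+o_p(1)$, and $G$ is independent of $\mathcal H=\sigma(\mathcal C,W_{-i})$. The field $\mathcal H$ determines both $h$ and $\Pi_{t+1}$. For any $\mathcal H$-measurable projection $Q$ of rank $o(d)$,
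$$\mathbb E\big(\|QGh\|^2\mid\mathcal H\big)=\frac{\operatorname{rank}Q}{d}\,\|h\|^2\to0.\qquad∎$$

**Proof of Theorem 1(ii).** We prove by induction on $t$ that
$$x_{k,i}-x^t_{k,i}\ \text{ is hidden from }\ \sigma(\Pi_t,W_{-i})\quad\text{for all }k,i.\tag{7}$$
For $t=0$, the matrix $V_{k,i}$ is independent of $W_{-i}$ and of the features it multiplies. The final calculation of Lemma 5 then gives (7).

Assume (7) for $t$ and fix $i$. By (2),
$$z_k-y^{t+1}_{k,i}=\sum_{j<k}\big(x_{j,i}-x^{t+1}_{j,i}\big)+\sum_{j<k}\sum_{i'\ne i}\big(x_{j,i'}-x^t_{j,i'}\big).$$
The second sum is hidden from $\sigma(\Pi_t,W_i)$ by (7), because $W_i$ is part of $W_{-i'}$. Now induct on $k$. If the terms of the first sum are hidden from this field, then so is the left side. Lemmas 4 and 5 show that the next term, with $j=k$, is hidden as well. They also give (7) for $(t+1,k,i)$. This completes both inductions.

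By (7), $z_N-z^r_N$ is hidden from $\sigma(\Pi_r)$. Let $Q$ project onto the columns of $\hat z-z^r_N$. This projection is a function of $\Pi_r$ and has rank at most $T$. Therefore
$$\|z_N-\hat z\|^2\ge\|(I-Q)(z_N-z^r_N)\|^2=\|z_N-z^r_N\|^2-\|Q(z_N-z^r_N)\|^2,$$
and the last term tends to zero. Part (i) finishes the proof. ∎

### A.3 The threshold

**Lemma 6 (sweep recursion).** *Let $\gamma_k\ge0$ be periodic with mean $\gamma\ge1$. For $\theta>1$, put $\mu=(1+(P-1)\theta)/P$ and $\lambda=\gamma\mu$. Let $\eta\ge0$. Suppose nonnegative numbers $u^t_k$, for $a\le k\le b$ and $t\ge1$, satisfy $u^t_a=u$, $u^1_k\le u+C_1(k-a)$ and, for $t\ge2$,*
$$u^t_{k+1}\le u^t_k+\frac{\gamma_k}{k+1}\cdot\frac{u^t_k+(P-1)u^{t-1}_k}{P}+\eta.\tag{8}$$
*Then, with $\varrho=(b+1)/(a+1)$ and $C$ independent of $a,b,t,u,\eta$,*
$$\frac{u^t_b}{b+1}\le C\Big(\frac{u+\eta b}{a+1}\,\varrho^{\gamma-1}+\theta^{-t}\varrho^{\lambda-1}\Big).$$

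*Proof.* Put $\pi_k(x)=\prod_{j=a}^{k-1}(1+x\gamma_j/(j+1))$. Periodicity gives $\pi_k(x)\asymp((k+1)/(a+1))^{x\gamma}$ for fixed $x>0$, uniformly in $a$ and $k$. The sequence
$$\big(u+\eta(k-a)\big)\pi_k(1)+C_2\,\theta^{-t}(a+1)\,\pi_k(\mu)$$
satisfies (8) with the inequality reversed. Since $\lambda\ge1$, for large $C_2$ it dominates $u^t_k$ at $t=1$. It also does so at $k=a$. Induction on $t$ and $k$ shows that it dominates everywhere. ∎

Under Assumption 1, we have $\Gamma_k=k+1$ and $K_k(\Gamma,A)=\kappa_k(A/\Gamma)$. Recursion (3) then describes a random tree.

A node with label $n\ge1$ draws $J$ uniformly from $\{0,\dots,n-1\}$. If $J=0$, the node is an uncolored leaf. Otherwise it receives a uniform color in $\{1,\dots,P\}$ and a number of children with generating function $\kappa_{J-1}$. The children have label $J$ and evolve independently. Let $H$ be the largest number of maximal one-color runs along a path from the root, ignoring uncolored leaves.

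**Lemma 7 (tree representation).** *If the root has label $k+1$, then $\Pr[H\le t]=A^t_k/(k+1)$. In particular, $D_r(N)=\Pr[H>r]$ for root label $N+1$.*

*Proof.* For $t=0$, both sides equal $1/(k+1)$. For $t\ge1$, a root of color $i$ has $H\le t$ exactly when each child is uncolored, or has color $i$ and $H\le t$, or has another color and $H\le t-1$. By induction on the label and symmetry of the colors, a child with label $j+1$ meets this condition with probability $Y^t_j/(j+1)$. Hence
$$(k+1)\Pr[H\le t]=1+\sum_{j<k}\kappa_j\big(Y^t_j/(j+1)\big)=A^t_k.\qquad∎$$

**Proof of Theorem 2.**

*Above the threshold.* Put $u^t_k=k+1-A^t_k$, so that $u^t_k\le k$. Since $1-\kappa_k(\rho)\le\chi_k(1-\rho)$, inequality (8) holds for all $t\ge1$, with $\gamma_k=\chi_k$ and $\eta=0$. Lemma 6 gives $D_r(N)\le C\theta^{-r}N^{\chi\mu-1}$. With the minimizer in (5), this tends to zero for $\alpha>c$.

If every $\chi_k\ge1$, then $u^0_k=k\le\pi_k(\mu)$, with $a=0$. The same induction then gives the explicit bound
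$$D_r(N)\le\frac{\theta^{-r}}{N+1}\prod_{k<N}\Big(1+\frac{\mu\chi_k}{k+1}\Big).\tag{9}$$

*The plateau from above.* As a label tends to infinity, its draw $J$ tends to infinity in probability and becomes uniform modulo the period $\ell$. Any fixed number of generations therefore converges in law to a Galton–Watson tree with generating function $\kappa$. The event $H>r$ requires generation $r$ to be nonempty, so
$$\limsup_{N\to\infty}D_r(N)\le1-\kappa^{\circ r}(0).$$
The right side tends to $1-q$ as $r\to\infty$, and $D_r$ is nonincreasing in $r$. This gives the upper bound $1-q$ for every $\alpha>0$. It also proves the last assertion of the theorem, where $q=1$.

*Below the threshold.* We compare the tree with a continuous splitting process, as in Devroye's analysis of binary search trees [18]. Fix a small $\varepsilon>0$ and start one particle at position zero. Each particle lives for an exponential time of mean one. At death it leaves no children with probability $\varepsilon$. Otherwise it moves one step right with probability $1-1/P$, and then leaves children at its position with generating function $\kappa$.

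Let $X_v(\tau)$ be the positions at time $\tau$. Then
$$\mathbb E\sum_v\theta^{X_v(\tau)}=\exp\big(\tau((1-\varepsilon)\chi\mu-1)\big).$$
The Hammersley–Kingman–Biggins theorem [17] applies to a supercritical branching random walk whose one-step transform $\Phi(\theta)=\mathbb E\sum_v\theta^{X_v(1)}$ is finite. It states that, almost surely on survival,
$$\frac1\tau\max_vX_v(\tau)\to\inf_{\theta>1}\frac{\ln\Phi(\theta)}{\ln\theta}$$
along integer times. Here the limit $c_\varepsilon$ is (5) with $(1-\varepsilon)\chi$ in place of $\chi$. The extinction probability $q_\varepsilon$ is the smallest fixed point of $\varepsilon+(1-\varepsilon)\kappa$. As $\varepsilon\to0$, we have $c_\varepsilon\to c$ because the minimizers stay in a compact subset of $(1,\infty)$. We also have $q_\varepsilon\to q$ because $\kappa(x)<x$ on $(q,1)$.

We embed this process in the tree. For a label $n\ge\ell/\varepsilon$, the uniform law of $J$ is a mixture that gives weight $1-\varepsilon$ to the uniform law on $\{0,\dots,\ell\lfloor n/\ell\rfloor-1\}$. Sample that component as
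$$J=\ell\big\lfloor\lfloor n/\ell\rfloor e^{-\zeta}\big\rfloor+I\ \ge\ ne^{-\zeta}-2\ell,$$
where $\zeta$ is the particle's lifetime and $I$ is independent and uniform on $\{0,\dots,\ell-1\}$. The offspring law depends only on $I$, so it averages to $\kappa$ independently of $\zeta$. When the other mixture component is chosen, the particle leaves no children. A particle steps right when its color differs from its parent's, and the root is given a fictitious parent of color 1. These steps are independent and have probability $1-1/P$.

Run the process until $\tau=\lfloor(1-\varepsilon)\ln N\rfloor$. A particle of generation $j$ born by then has label at least $N^\varepsilon-2\ell j$. The expected number of such particles is at most $(\chi\tau)^j/j!$, which tends to zero for $j=\lceil e^2\chi\tau\rceil$. With probability tending to one, all labels and draws used up to time $\tau$ therefore exceed $\ell/\varepsilon$, and the embedding is valid. On that event, $H\ge\max_vX_v(\tau)$. Thus
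$$\liminf_{N\to\infty}\Pr[H>\alpha\ln N]\ge1-q_\varepsilon\qquad\text{whenever }\alpha<(1-\varepsilon)c_\varepsilon.$$
Let $\varepsilon\to0$ and apply Lemma 7. ∎

### A.4 The finite-width protocol

Call $y$ a *state at site $k$* if $y=z_0+\sum_{j<k}\sum_iF_{j,i}(v_{j,i})$, where each $v_{j,i}$ depends only on sites before $j$. In plain Encore, $z_k$, $\hat z_k$ and $y^t_{k,i}$ for $t\ge2$ are such states.

**Lemma 8 (energy).** *Under the hypotheses of Theorem 3, there are constants $\nu,c_1,C>0$ with the following property. For any state at site $k$, all columns have mean square at least $\nu(k+1)$, except with probability $Ce^{-c_1\min(d,m)}$. Under Assumption 1, any $\nu<1$ is allowed.*

*Proof.* Fix a column and $\delta\in(0,1)$. Given the earlier sites and the matrices $U_{j,i}$, its increment at site $j$ is $\mathcal N(0,v_jI_d)$. Here $v_j$ is the mean-square output of the $Pm$ units in that column. Interpolate the increments by Brownian bridges and continue with an independent Brownian motion. The column is then $\beta(\sum_{j<k}v_j)$, where $\beta$ is a standard Brownian motion in $\mathbb R^d$ started at the input column.

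At a tokenwise site, normalization makes the unit outputs in this column independent of the past, with a fixed law. Let $s_k$ be $1-\delta$ times the sum of $\mathbb Ev_j$ over the nonzero tokenwise sites $j<k$. We use three estimates.

- The lower-tail bound for independent nonnegative variables with bounded second moments gives $\sum_{j<k}v_j\ge s_k$, except with probability $e^{-\Omega(m)}$.
- Gaussian concentration gives $|\beta(s_k)|^2\ge(1-\delta)(1+s_k)d$, except with probability $Ce^{-\Omega(d)}$.
- After time $s_k$, Brownian motion reaches radius $(1-\delta)|\beta(s_k)|$ with probability $(1-\delta)^{d-2}$.

Outside the three exceptional events, the mean square is at least $(1-\delta)^3(1+s_k)$. By periodicity this is $\Omega(k+1)$. Under Assumption 1, it is at least $(1-\delta)^4(k+1)$. ∎

**Proof of Theorem 3.** For fixed $y$ and $z$, the gradient bound and Cauchy–Schwarz give periodic constants $L_k$ such that
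$$P\,\mathbb E\|F_{k,i}(y)-F_{k,i}(z)\|^2\le L_k\|\bar y-\bar z\|^2.$$
Under Assumption 1 the left side equals $2-2\kappa_k([\bar y,\bar z])$, so we may take $L_k=\chi_k$. In general, enlarge the $L_k$ so that $\gamma_k=L_k/\nu$ has mean $\gamma\ge1$.

We always have $\|\bar y-\bar z\|^2\le4$. If all columns of $y$ and $z$ have mean square at least $\nu(k+1)$, then
$$\|\bar y-\bar z\|^2\le\frac{\|y-z\|^2}{\nu(k+1)},\tag{10}$$
because projection onto a ball is a contraction.

The errors $x^t_{j,i}-x_{j,i}$ of different shards are orthogonal in $L^2$, whichever sweeps they come from. Indeed, one of any two such errors is linear in a centered matrix $V_{j,i}$ on which the other does not depend. On a segment starting at $a$, put
$$u^t_k=\mathbb E\Big\|\hat z_a+\sum_{a\le j<k}\sum_ix^t_{j,i}-z_k\Big\|^2.$$
Orthogonality and symmetry among the GPUs give, for $t\ge2$,
$$\mathbb E\|y^t_{k,i}-z_k\|^2=\big(u^t_k+(P-1)u^{t-1}_k\big)/P.$$
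By Lemma 8 and (10), the hypotheses of Lemma 6 hold with $C_1=4\max_kL_k$ and with $\eta$ smaller than every inverse power of $N$.

Fix $\theta>1$ and let $\lambda$ be as in Lemma 6. Write $u_k=\mathbb E\|\hat z_k-z_k\|^2$ at segment boundaries, and put
$$\Lambda=\ln N,\qquad \Xi=\ln\ln N,\qquad n_1=\lfloor N/\Lambda^2\rfloor,\qquad n_2=\lfloor N/\Xi^2\rfloor.$$
The schedule has three stages.

*Stage 1.* On $[0,n_1)$, run $r_1=\lceil((\lambda-1)\Lambda+2\gamma\Xi)/\ln\theta\rceil$ sweeps. Lemma 6 gives $u_{n_1}/(n_1+1)=O(\Lambda^{-2\gamma})$.

*Stage 2.* On $[n_1,n_2)$, run $r_2=\lceil2\lambda\Xi/\ln\theta\rceil$ sweeps. Here $\varrho\le\Lambda^2$, so Lemma 6 gives $u_{n_2}/(n_2+1)=O(\Lambda^{-2})$.

*Stage 3.* Let $\gamma_*=\max_k\gamma_k$. Cut $[n_2,N)$ into segments of length $w=\lceil N/\Xi^{2\gamma_*+1}\rceil$, the last possibly shorter, and run one sweep on each. On such a segment $[a,b)$, orthogonality gives $\mathbb E\|\hat z_a-z_k\|^2\le u_a+Cw$. Apply (10) with $a+1$ in the denominator and absorb $\eta$ into the constant. This gives
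$$u_b+C'w\le(u_a+C'w)\Big(1+\gamma_*\frac{b-a}{a+1}\Big)\le(u_a+C'w)\Big(\frac{b+1}{a+1}\Big)^{\gamma_*}.$$
The product over the segments telescopes, so
$$u_N=O\big((N\Lambda^{-2}+w)\,\Xi^{2\gamma_*}\big)=O(N/\Xi).$$
Markov's inequality and Lemma 8 give $\operatorname{err}(\hat z_N)\to0$ in probability.

Each GPU makes at most $r_1n_1+r_2n_2+N=(1+o(1))N$ shard evaluations. It contributes $r_1n_1+r_2n_2+\Xi^{O(1)}=o(N)$ tensors at most. The number of all-reduces is
$$\frac{\lambda-1}{\ln\theta}\,\ln N+\Xi^{O(1)}.$$
Under Assumption 1, take $\theta$ from (5) and $\nu$ close to one. The leading coefficient is then arbitrarily close to $c$. ∎

### A.5 Sharpness

**Proof of Proposition 1.**

*Construction.* Put $n=d/2$ and $z_0=\sqrt d\,(v_0,0)$, where $v_0\in\mathbb R^n$ is a unit vector. For $O\in SO(n)$, the matrix
$$J(O)=\begin{pmatrix}0&-O^\top\\O&0\end{pmatrix}$$
is orthogonal and skew-symmetric. Applied to a state of norm $\|z\|=\sigma$, the block $\lambda J(O)\bar z$ adds $\lambda^2$ to the energy. It also turns the state toward $J(O)z$ by the angle $\arctan(\lambda/\sigma)$.

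A *phase* starting at norm $\sigma\ge1$ repeats one such block $\lceil4\sigma\rceil$ times. At $\lambda=1/4$, the total angle is at most $5/4<\pi/2$. At $\lambda=1$, it is at least $4\sigma\arctan(1/(\sqrt5\sigma))>\pi/2$. Choose $\lambda\in[1/4,1]$ so that the angle is exactly $\pi/2$. A phase increases $\sigma$ by at most $5/2$, so $N$ sites contain $S\asymp\sqrt N$ phases. Fill the remaining sites with the public block $J(I)\bar z$.

Let $O_1,\dots,O_S$ be independent Haar matrices. GPU 1 holds the odd phases, with matrices $J(O_t)$. GPU 2 holds the even phases, with matrices $-J(O_t^\top)$. The other shard at each site is zero. Up to a public scale and a public isometric embedding, the output is $v_S$, where $v_t=O_tv_{t-1}$.

*Lower bound.* Consider a deterministic protocol with $B$ bits and $S-1$ barriers. Take the conditional law of $v_t$ given $\Pi_{t-1}$ and the weights of the GPU that does not hold $O_t$. Let $\delta_t^2$ be its expected squared 2-Wasserstein distance from the uniform law on the sphere. Then $\delta_1=0$.

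Let GPU $i$ hold $O_{t+1}$. Let $\mathcal C$ be generated by $\Pi_{t-1}$, $M_{t,i}$ and the earlier matrices of GPU $i$. Given $\mathcal C$, the vector $v_t$ is a function of $W_{-i}$, which is independent of $O_{t+1}$. Make the following two couplings, independently given $\mathcal C$.

- Couple $v_t$ with a uniform vector $g$ so that $\mathbb E|v_t-g|^2\le\delta_t^2$. This is possible because $\mathcal C\subseteq\sigma(\Pi_{t-1},W_i)$.
- Couple $O_{t+1}$ with a Haar matrix $G$ so that $\mathbb E|O_{t+1}-G|_F^2\le C\,I(O_{t+1};\mathcal C)/n$. This uses the inequality $W_2^2\le(2/K)\,\mathrm{KL}$ for normalized volume on a compact manifold with Ricci curvature at least $K>0$ [19]. For $SO(n)$ in the Frobenius metric, $K=(n-2)/4$.

The vector $Gg$ is uniform and independent of $(\mathcal C,W_{-i})$, which determines $\Pi_t$. Also, $g$ is independent of $(O_{t+1},G)$. Since
$$v_{t+1}-Gg=O_{t+1}(v_t-g)+(O_{t+1}-G)g,$$
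we obtain
$$\delta_{t+1}\le\delta_t+\frac{C}{n}\sqrt{I(O_{t+1};\mathcal C)}.$$
By the chain rule, applied to each GPU separately, these informations sum to at most $2B\ln2$. Cauchy–Schwarz gives $\delta_S\le C\sqrt{SB}/n$.

An estimate based on $\Pi_{S-1}$ has root-mean-square distance at least one from an independent uniform unit vector. Its distance from $v_S$ is therefore at least $1-\delta_S$. For small enough $c_0$, we have $c_0\sqrt N\le S-1$, and $B\le c_0d^2/\sqrt N$ gives $\delta_S\le1/4$. The expected relative error is then at least $9/16$. Averaging over the random seed extends the bound to randomized protocols. ∎
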